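\documentclass[prl,amsmath,amssymb,amsfonts,lengthcheck,nofootinbib]{revtex4-2}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\amin}{\alpha_{\min}}

\begin{document}

\title{Thermodynamic Matrix Exponentials and Gaussian Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A noisy linear device can estimate the exponential of a $d\times d$ matrix by averaging its own delayed correlations. Duffield, Aifer, Crooks, Ahle and Coles proposed this algorithm and bounded its error through a fourth-moment expansion and a sequence of matrix norm estimates. We give a shorter proof, in which one classical decoupling step reduces the problem to the integral of a squared trace. Let $A$ be real, let $A+A^\intercal$ be positive semidefinite, and let $a>0$ be the least real part of an eigenvalue of $A$. We show that averaging in equilibrium for a time $T$ gives $e^{-A\tau}$ with mean-square Frobenius error at most $2d^2/(aT)$, for every $\tau\geq0$. This implies the original bound whenever $a$ is at least the smallest singular value of $A$, which includes all symmetric positive definite matrices, and it removes a factor exponential in $\tau$. For general nonsymmetric matrices, a $2\times2$ example shows that the singular-value form of the bound is false. Our bound is a valid replacement for it.
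\end{abstract}

\maketitle

\textit{Introduction.---}Linear equations of motion are solved by the matrix exponential: the solution of $dx=-Ax\,dt$ is $x(t)=e^{-At}x(0)$. For a dense $d\times d$ matrix, the standard digital methods for computing the exponential take on the order of $d^3$ operations~\cite{moler}. Thermodynamic computing~\cite{conte,aifer} offers another route, in which the answer is read from the fluctuations of a physical system.

Duffield, Aifer, Crooks, Ahle and Coles~\cite{duffield} designed a device whose stationary correlation function is proportional to $e^{-A\tau}$. Their main mathematical result bounds the time for which the device must be observed, and this time is quadratic in $d$. The derivation follows the analysis of matrix inversion in Ref.~\cite{aifer}. It expands the variance of each entry by Isserlis's theorem, compares trace, Frobenius and spectral norms of correlation matrices at different delays, and finally removes the delay from a double integral at the cost of a factor exponential in $\tau$.

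In this work we replace those steps by a single one. We compare the device with an independent copy of itself and rotate the pair by $45^\circ$. The error is then controlled by the measured correlation between two \emph{independent} trajectories, whose mean square factorizes. The delay cancels, and only $\tr e^{-At}$ is left to estimate. As a result the bound improves, and nonsymmetric matrices need no extra work.

The rotation is not new. It is the standard way to decouple a Gaussian quadratic form, and belongs to a theory developed by Kwapie\'n~\cite{kwapien} and by Arcones and Gin\'e~\cite{arcones}, among others. Decoupling was applied to sample covariance matrices by Levina and Vershynin~\cite{levina} and by van Handel~\cite[Lemma~5.2]{vanhandel}. Closest to our setting, Han and Li~\cite{hanli} adapted van Handel's argument to stationary Gaussian sequences, obtaining spectral-norm bounds for sample autocovariances with constants that depend on the delay. Our contribution is to apply the idea to the thermodynamic algorithm in Frobenius norm, where the decoupled quantity can be evaluated exactly.

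Below we recall the algorithm, state the bound, and compare it with that of Ref.~\cite{duffield}. Complete proofs are in the Supplemental Material. They use no result from the works above.

\bigskip

\textit{Thermodynamic Matrix Exponentials.---}Let $A\in\mathbb{R}^{d\times d}$ have eigenvalues $\lambda_1,\dots,\lambda_d$, and assume that
\begin{equation}
\label{eq:assumptions}
A+A^\intercal\succeq0,\qquad a:=\min_i\operatorname{Re}\lambda_i>0 .
\end{equation}
The device of Ref.~\cite{duffield} obeys the Langevin equation
\begin{equation}
\label{eq:sde}
dx=-Ax\,dt+\mathcal{N}[0,\beta^{-1}(A+A^\intercal)\,dt],
\end{equation}
where $\beta>0$. The first condition in Eq.~\eqref{eq:assumptions} says that the noise covariance is legitimate, and the second that the drift is stable. Both hold if $A$ is symmetric positive definite. We do not require $A$ to be normal or diagonalizable.

We say that the device is \emph{in equilibrium} if $x(0)\sim\mathcal{N}[0,\beta^{-1}\mathbb{I}]$, independently of the noise. Given a delay $\tau\geq0$, a starting time $t_0\geq0$ and an integration time $T>0$, the algorithm outputs $\beta\overline{C}$, where
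\begin{equation}
\label{eq:estimator}
\overline{C}=\frac1T\int_{t_0}^{t_0+T}x(t+\tau)\,x(t)^\intercal\,dt .
\end{equation}
With angle brackets denoting expectation, its root-mean-square error $\mathcal{E}$ in Frobenius norm is given by
\begin{equation}
\mathcal{E}^2=\av{\|\beta\overline{C}-e^{-A\tau}\|_F^2}.
\end{equation}

\bigskip

\textit{Complexity.---}Our main result is the following.

\medskip
\noindent\textbf{Theorem.} \emph{Suppose that $A$ satisfies Eq.~\eqref{eq:assumptions} and that the device is in equilibrium. Then for all $\tau\geq0$, $t_0\geq0$ and $T>0$, the output $\beta\overline{C}$ has mean $e^{-A\tau}$, and}
\begin{equation}
\label{eq:main}
\mathcal{E}^2\leq\frac4T\int_0^\infty\big(\tr e^{-Ar}\big)^2dr\leq\frac{2d^2}{aT}.
\end{equation}

Thus an integration time $T\geq2d^2/(a\delta^2)$ guarantees $\mathcal{E}\leq\delta$. The constant $2$ cannot be lowered in general.

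For comparison, the bound of Ref.~\cite{duffield} is
\begin{equation}
\label{eq:old}
\mathcal{E}^2\leq\frac{2d(d+1)\,e^{2\amin\tau}}{\amin T}
=\frac{2d(d+1)\,e^{2\amin\tau}\kappa}{\|A\|\,T},
\end{equation}
where $\amin$ is the smallest singular value of $A$, $\|A\|$ is its spectral norm, and $\kappa=\|A\|/\amin$. For symmetric positive definite $A$ we have $a=\amin$. The theorem then gives Eq.~\eqref{eq:old} with $d^2$ in place of $d(d+1)$ and without the exponential. In particular it recovers the integration time $O(d^2\kappa\delta^{-2})$ at fixed $\|A\|$. For these matrices we also show that Eq.~\eqref{eq:old} holds when the device starts from $x(0)=0$, even with no waiting time.

\bigskip

\textit{Arbitrary Matrices.---}Equation~\eqref{eq:old} is stated in Ref.~\cite{duffield} for nonsymmetric matrices too. Its derivation uses the estimate $\|e^{-Ar}\|\leq e^{-\amin r}$, which can hold only if $a\geq\amin$. Under that condition our theorem again implies Eq.~\eqref{eq:old}, so it covers every matrix for which the original argument is valid.

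Some restriction is necessary, because Eq.~\eqref{eq:old} is false for general nonsymmetric $A$. A weakly damped rotation of the plane has singular values close to $1$, yet it remembers its initial amplitude for a very long time. In the Supplemental Material we give such a matrix for which $\mathcal{E}^2>0.79$, while the right side of Eq.~\eqref{eq:old} is below $0.18$. The statement that holds for all matrices obeying Eq.~\eqref{eq:assumptions} is Eq.~\eqref{eq:main}.

To exponentiate an arbitrary real matrix $M$, one runs the device with $A=c\mathbb{I}+M$~\cite{duffield}. Any $c>\|M\|$ ensures Eq.~\eqref{eq:assumptions}, with $a\geq c-\|M\|$. In equilibrium the theorem then gives
\begin{equation}
\av{\|e^{c\tau}\beta\overline{C}-e^{-M\tau}\|_F^2}\leq\frac{2d^2e^{2c\tau}}{(c-\|M\|)\,T}.
\end{equation}
The nonsymmetric simulations of Ref.~\cite{duffield} use orthogonal $M$ and $c=1.1$. There $a\geq0.1$, so in equilibrium $T=20d^2/\delta^2$ suffices to estimate $e^{-A\tau}$ with error $\mathcal{E}\leq\delta$.

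\bigskip

\textit{Gaussian decoupling.---}The reason for the theorem can be seen in one identity. If $x$ and $y$ are independent equilibrium trajectories, then so are $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$. Every bilinear map $Q$ satisfies
\begin{equation}
\label{eq:identity}
Q(x,x)-Q(y,y)=Q(u,v)+Q(v,u).
\end{equation}
When $Q$ is the time-averaged delayed product, the left side is the difference between two runs of the algorithm, and its mean square is $2\mathcal{E}^2$. Each term on the right correlates two independent signals. Delaying one of them does not change their joint law, by stationarity, and so $\tau$ disappears from the bound.

\bigskip

\textit{Discussion.---}The proof needs only that the trajectory is a centered Gaussian process with a known two-point function. The original argument required the decay of the norm of $e^{-At}$, which for nonnormal matrices is not determined by the eigenvalues. Ours requires only the decay of its trace, which is.

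The same proof applies to discretely sampled trajectories. All of our statements concern the ideal dynamics in Eq.~\eqref{eq:sde}. We do not address the cost or precision of building a device that realizes them.

\newpage
\onecolumngrid
\appendix

\begin{center}
\Large Supplemental Material for\\ ``Thermodynamic Matrix Exponentials and Gaussian Decoupling''
\end{center}

\section{Overview}

The first two sections below contain the entire proof of the theorem. The last two are not needed for it.
\begin{itemize}
\item Correlation Function of the Device
\item Convergence of the Matrix Exponential
\item Comparison with the Singular-Value Bound
\item Discrete Sampling and Starting from Rest
\end{itemize}
Replacing $x$ by $\sqrt\beta\,x$, we set $\beta=1$ throughout.

\section{Correlation Function of the Device}

We first recall a standard calculation~\cite{gardiner}. Let $W$ be a standard Brownian motion in $\mathbb{R}^d$. For $t\geq s\geq0$, the solution of Eq.~\eqref{eq:sde} satisfies
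\begin{equation}
\label{eq:solution}
x(t)=e^{-A(t-s)}x(s)+\int_s^te^{-A(t-r)}(A+A^\intercal)^{1/2}\,dW(r).
\end{equation}
The integral is a centered Gaussian vector, independent of the trajectory up to time $s$. Its covariance is
\begin{equation}
\label{eq:noise}
\int_0^{t-s}e^{-Ar}(A+A^\intercal)e^{-A^\intercal r}\,dr=\mathbb{I}-e^{-A(t-s)}e^{-A^\intercal(t-s)},
\end{equation}
since the integrand is the derivative of $-e^{-Ar}e^{-A^\intercal r}$. Taking $s=0$ shows that in equilibrium $x$ is a centered Gaussian process with $\av{x(t)x(t)^\intercal}=\mathbb{I}$ for all $t$. Equation~\eqref{eq:solution} now gives $\av{x(t)x(s)^\intercal}=e^{-A(t-s)}$ for $t\geq s$. Hence, for all $s,t\geq0$,
\begin{equation}
\label{eq:twopoint}
\av{\overline{C}}=e^{-A\tau},\qquad\av{x(t)\cdot x(s)}=\tr e^{-A|t-s|}.
\end{equation}

\section{Convergence of the Matrix Exponential}

We now prove Eq.~\eqref{eq:main}. Let $J=[t_0,t_0+T]$, and for continuous paths $f,g$ define the bilinear map
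\begin{equation}
Q(f,g)=\frac1T\int_Jf(t+\tau)\,g(t)^\intercal\,dt,\qquad\text{so that}\qquad\overline{C}=Q(x,x).
\end{equation}
Let $y$ be an independent copy of $x$, and put $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$. These two processes are jointly Gaussian and centered. Each has the covariance of $x$, and their cross-covariance is zero. They are therefore independent copies of $x$.

The matrices $Q(x,x)$ and $Q(y,y)$ are independent and identically distributed, with mean $e^{-A\tau}$. Using Eq.~\eqref{eq:identity}, which follows by expanding its right side, and then $\|X+Y\|_F^2\leq2\|X\|_F^2+2\|Y\|_F^2$, we obtain
\begin{equation}
\label{eq:decouple}
2\mathcal{E}^2=\av{\|Q(x,x)-Q(y,y)\|_F^2}=\av{\|Q(u,v)+Q(v,u)\|_F^2}\leq4\av{\|Q(u,v)\|_F^2}.
\end{equation}
The Frobenius inner product of $pq^\intercal$ and $p'q'^\intercal$ is $(p\cdot p')(q\cdot q')$. By the independence of $u$ and $v$, and by Eq.~\eqref{eq:twopoint},
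\begin{equation}
\label{eq:factor}
\av{\|Q(u,v)\|_F^2}=\frac1{T^2}\int_J\!\int_J\av{u(t+\tau)\cdot u(s+\tau)}\av{v(t)\cdot v(s)}\,ds\,dt
=\frac1{T^2}\int_J\!\int_J\big(\tr e^{-A|t-s|}\big)^2ds\,dt .
\end{equation}
(Fubini's theorem applies because each of the two independent scalar products has absolute mean at most $d$.) Finally, extend the integral over $s$ to the whole line and use $|\tr e^{-Ar}|=|\sum_ie^{-\lambda_ir}|\leq d\,e^{-ar}$ for $r\geq0$. This gives
\begin{equation}
\mathcal{E}^2\leq\frac4T\int_0^\infty\big(\tr e^{-Ar}\big)^2dr\leq\frac{4d^2}{T}\int_0^\infty e^{-2ar}\,dr=\frac{2d^2}{aT},
\end{equation}
and the theorem is proved. \hfill$\square$

\medskip
To see that the constant is optimal, take $d=1$ and $\tau=0$. Then $Q(u,v)=Q(v,u)$, so Eq.~\eqref{eq:decouple} is an equality, and Eq.~\eqref{eq:factor} shows that $T\mathcal{E}^2\to2/a$ as $T\to\infty$.

\section{Comparison with the Singular-Value Bound}

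\subsection{When it follows from the theorem}

Suppose that Eq.~\eqref{eq:assumptions} holds. If $a\geq\amin$, then Eq.~\eqref{eq:main} implies Eq.~\eqref{eq:old} at once. This happens in each of the following cases.
\begin{enumerate}
\item The number $a$ is itself an eigenvalue of $A$. A unit eigenvector $w$ then gives $\amin\leq|Aw|=a$. This includes every $A$ with real spectrum, and in particular every symmetric positive definite $A$.
\item The estimate $\|e^{-Ar}\|\leq e^{-\amin r}$ holds for some $r>0$. The spectral radius of $e^{-Ar}$ is $e^{-ar}$ and is at most the norm, so $a\geq\amin$. This estimate is the one used to pass from Eq.~(39) to Eq.~(40) in Ref.~\cite{duffield}.
\end{enumerate}

\subsection{A counterexample}

For $\gamma>0$, consider
\begin{equation}
A=\begin{pmatrix}\gamma&-1\\1&\gamma\end{pmatrix}.
\end{equation}
Here $A+A^\intercal=2\gamma\mathbb{I}$ is positive definite, $a=\gamma$, and both singular values equal $\sqrt{1+\gamma^2}$. The matrix $e^{-At}$ is $e^{-\gamma t}$ times a rotation. Start in equilibrium with $t_0=0$. Conditioning on $x(0)$ and using Eqs.~\eqref{eq:solution} and~\eqref{eq:noise}, we find
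\begin{equation}
\av{\overline{C}\mid x(0)}-e^{-A\tau}=e^{-A\tau}G,\qquad
G=\frac1T\int_0^Te^{-At}\big[x(0)x(0)^\intercal-\mathbb{I}\big]e^{-A^\intercal t}\,dt .
\end{equation}
Rotations preserve the Frobenius norm, and conjugation by a rotation preserves the trace. Therefore
\begin{equation}
\|e^{-A\tau}G\|_F^2=e^{-2\gamma\tau}\|G\|_F^2\geq\tfrac12e^{-2\gamma\tau}(\tr G)^2,\qquad
\tr G=\big(|x(0)|^2-2\big)\frac{1-e^{-2\gamma T}}{2\gamma T}.
\end{equation}
The variable $|x(0)|^2$ has mean $2$ and variance $4$, so the conditional Jensen inequality yields
\begin{equation}
\label{eq:lower}
\mathcal{E}^2\geq2e^{-2\gamma\tau}\left(\frac{1-e^{-2\gamma T}}{2\gamma T}\right)^2 .
\end{equation}
For $\gamma=10^{-3}$, $\tau=1$ and $T=500$, this exceeds $0.79$, whereas the right side of Eq.~\eqref{eq:old} is less than $0.18$.

No change of constant repairs Eq.~\eqref{eq:old}. Fix $\tau$, set $T=1/(2\gamma)$, and let $\gamma\to0$. The right side of Eq.~\eqref{eq:old} tends to zero, while that of Eq.~\eqref{eq:lower} tends to $2(1-e^{-1})^2$. For this family, an integration time of order $1/a$ still leaves an error of order one.

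\section{Discrete Sampling and Starting from Rest}

\subsection{Discrete sampling}

Reference~\cite{duffield} also proposes the estimator $N^{-1}\sum_{n=1}^Nx(n\tau)\,x((n-1)\tau)^\intercal$, with $\tau>0$. Assume Eq.~\eqref{eq:assumptions} and equilibrium. This estimator is again unbiased and comes from a bilinear map. Equations~\eqref{eq:decouple} and~\eqref{eq:factor} hold with sums in place of integrals, and they give
\begin{equation}
\mathcal{E}^2\leq\frac{2}{N^2}\sum_{m,n=1}^N\big(\tr e^{-A\tau|n-m|}\big)^2
\leq\frac{2d^2}{N}\sum_{k\in\mathbb{Z}}e^{-2a\tau|k|}=\frac{2d^2}{N}\coth(a\tau).
\end{equation}

\subsection{Starting from rest}

Assume Eq.~\eqref{eq:assumptions}, and let $x_{\rm r}$ solve Eq.~\eqref{eq:sde} with $x_{\rm r}(0)=0$. The equilibrium trajectory driven by the same noise is $x=x_{\rm r}+z$, where $z(t)=e^{-At}x(0)$ is centered and independent of $x_{\rm r}$. Hence
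\begin{equation}
\av{Q(x,x)\mid x_{\rm r}}=Q(x_{\rm r},x_{\rm r})+D,\qquad
D=\av{Q(z,z)}=\frac{e^{-A\tau}}{T}\int_Je^{-At}e^{-A^\intercal t}\,dt .
\end{equation}
It follows that $Q(x_{\rm r},x_{\rm r})+D-e^{-A\tau}$ has mean zero. By Jensen's inequality and the theorem, its mean square is at most $2d^2/(aT)$. Thus
\begin{equation}
\av{\|Q(x_{\rm r},x_{\rm r})-e^{-A\tau}\|_F^2}\leq\frac{2d^2}{aT}+\|D\|_F^2 .
\end{equation}
Since $a>0$, the matrix $D$ tends to zero as $t_0\to\infty$, so waiting recovers the equilibrium bound in the limit.

If $A$ is symmetric positive definite, no waiting is needed. In that case $D$ is symmetric, with eigenvalues $e^{-\lambda_i\tau}T^{-1}\int_Je^{-2\lambda_it}dt$. Each lies between $0$ and $\min\{1,1/(2aT)\}$, so $\|D\|_F^2\leq d/(2aT)$. The mean-square error is therefore at most $(2d^2+d/2)/(\amin T)$ for every $t_0\geq0$, which is smaller than the right side of Eq.~\eqref{eq:old}.

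\end{document}
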